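# Tight Lower Bounds for Subspace Federated Learning on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work determines how far the guarantees of FedSub can be improved for smooth convex losses. FedSub, due to Zhang, Fan, Xu and Yuan, confines local updates to a random $r$-dimensional subspace of $\mathbb R^m$ and corrects client drift with low-dimensional dual variables. We prove that, with two or more local steps, its worst-case optimality gap after $K$ rounds is $\Theta(K^{-1/2})$ even with exact gradients. This is slower than the $K^{-2/3}$ rate of uncorrected FedAvg. The lower bound holds for every admissible projection distribution, for adaptive step sizes, and for every linear dual recursion that stores fewer than $m$ rows. With a fixed step size, the expected loss can grow linearly forever from the minimizer. With stochastic gradients, the linear speedup in the number of clients is lost, even for identical clients. For exact gradients we also find the sharp dependence on $m/r$: spherical projections need order $\sqrt{m/r}$ times more rounds than coordinate projections.

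## I. Introduction

Federated learning (FL) trains one model on data held by $n$ clients, each taking $\tau$ local steps between communications [2]. Heterogeneous data make the local models drift apart, and for large models the usual full-dimensional corrections are expensive.

FedSub [1] addresses both difficulties. In each round, all clients work in a shared random subspace, and a small dual variable is carried from one subspace to the next. Theorem 1 of [1] bounds the average squared gradient norm by $O(1/\sqrt{K\tau n}+\sqrt{\tau/(Kn)})$, provided that the client gradients stay bounded along the run.

For convex losses, such as the logistic regression studied in [1], one would expect more. Without projections, local methods have an optimality gap that decays faster than $K^{-1/2}$ with exact gradients, and like $1/\sqrt{nK}$ with stochastic ones. The same is true of projections without local steps. We show that combining the two destroys both properties.

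### A. Contributions

Let $\theta=m/r$. Table I summarizes the results.

(i) We construct a convex problem on which no low-dimensional linear dual recursion and no step-size schedule beats the rate $\sqrt{\theta/K}$. The same construction makes FedSub diverge at every fixed step size in the usual stability range.

(ii) We show that, with stochastic gradients, the worst-case gap does not decay with $n$, however long the horizon.

(iii) We prove matching upper bounds without a bounded-gradient assumption. With exact gradients, the optimal rate is attained with no dual variable at all. FedSub attains it with coordinate projections (CD) and misses it by a factor of order $\theta^{1/4}$ with spherical projections (SS).

**Table I.** Worst-case gap with tuned step size, to leading order in $K$, under the hypotheses of Section IV. The last four rows are new and assume $r\le m/2$ and $\tau\ge2$. In the last column, factors of $\theta$ are omitted.

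| Method | Exact gradients, heterogeneous clients | Stochastic gradients, identical clients |
|---|---|---|
| FedSub with $P^k=I$ (Scaffold) [3] | $O(K^{-1})$ | |
| FedAvg [4], [6] | $\Theta(K^{-2/3})$ | $\Theta((n\tau K)^{-1/2})$ |
| Any linear dual with at most $m/2$ rows | $\Omega(\theta^{1/2}K^{-1/2})$ | |
| Subspace FedAvg (no dual) | $\Theta(\theta^{1/2}K^{-1/2})$ | $\Theta(\tau^{-1/4}K^{-1/2})$ |
| FedSub-CD | $\Theta(\theta^{1/2}K^{-1/2})$ | $\Theta(\tau^{-1/4}K^{-1/2})$ |
| FedSub-SS | $\Theta(\theta^{3/4}K^{-1/2})$ | $\Theta(\tau^{-1/4}K^{-1/2})$ |

### B. Related Work

Three lines of work are relevant.

*1) Full-Space Federated Learning:* On convex problems, FedAvg has an $O(K^{-2/3})$ drift term and an asymptotic linear speedup [4]. Scaffold achieves $O(1/K)$ with exact gradients [3]. Lower bounds for FedAvg were developed in [3], [5], [6], and recently for clients with equal Hessians in [7]. These are the closest earlier results, and we borrow two of their ideas. One is to give two groups of clients opposite linear terms. The other is that non-constant curvature turns symmetric drift into a bias. The $K^{-2/3}$ terms of [6] are tight, so an exponent of $1/2$ requires a mechanism that is absent from the full space.

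*2) Subspace Single-Machine Learning:* Random block descent with one step per block has an $O(1/K)$ convex rate [8]. The RSO method [9] solves a subproblem in each random subspace and has a stationarity guarantee. He et al. [10] show that subspaces chosen by SVD can fail under noise, and propose random ones instead. The bounded-iterate hypotheses used for cyclic block methods are examined in [11].

*3) Federated Subspace Learning:* Following FedSub, SSF [12] keeps full-dimensional control variates and uses a server step size, while FedSLoP [13] adds momentum. Liu [14] gives an example in which client-specific SVD subspaces stall. We know of no earlier lower bound on the convex rate of local steps in a shared random subspace.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\mathrm{sv}_j$ for the $j$-th largest singular value. A bar denotes the average over clients. We set $p=r/m=1/\theta$ and $\gamma=\eta\tau$, where $\eta$ is the step size. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C_\star$ is a sufficiently large absolute constant.

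## II. Preliminary

### A. Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over one layer $x\in\mathbb R^{m\times d}$. The lower bounds extend to several layers by letting the loss ignore the others. With $f^\star=\min f$, the error is
$$\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\,[f(x^k)-f^\star].$$

### B. Subspace Projection

Let $\mathcal F_k$ be the history before $P^k\in\mathbb R^{m\times r}$ is drawn, and let $\mathbb E_k$ be the expectation given $\mathcal F_k$. We use the projection model of [1].

**Assumption 1.** $P^k$ is independent of $\mathcal F_k$, with $(P^k)^TP^k=\theta I$ and $\mathbb E[P^k(P^k)^T]=I$.

Thus $\Pi_k=pP^k(P^k)^T$ is an orthogonal projector of rank $r$, and $\mathbb E_k\Pi_k=pI$. For CD, it selects a uniformly random set of $r$ rows. For SS, its range is a uniformly random $r$-dimensional subspace.

## III. Algorithms

### A. Methods with Low-Dimensional Dual Variables

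In an *$s$-row dual method*, client $i$ stores $M_i^k\in\mathbb R^{s\times d}$, with $M_i^0=0$. Starting from $z_i^{k,0}=x^k$, round $k$ computes
$$\begin{aligned}
z_i^{k,t+1}&=z_i^{k,t}-\eta_k\Pi_k\big(\hat\nabla f_i(z_i^{k,t})+c_i^k\big),\qquad c_i^k=U_kM_i^k,\\
x^{k+1}&=\tfrac1n\textstyle\sum_i z_i^{k,\tau_k},\\
M_i^{k+1}&=V_kM_i^k+V_k'\,(z_i^{k,\tau_k}-x^{k+1}).
\end{aligned}\tag{1}$$
Here $\hat\nabla f_i$ is a stochastic gradient. The parameters $\eta_k>0$ and $\tau_k\ge2$ may depend on $\mathcal F_k$. The matrices $U_k,V_k,V_k'$ are common to all clients and otherwise arbitrary. They may depend on the history, on $P^k$ and even on the losses, but not on future projections.

*Subspace FedAvg* is the case $c_i^k=0$.

### B. FedSub

Algorithm 1 of [1] is (1) with constant $\eta$ and $\tau$, $s=r$, $U_0=0$, $V_0=0$, and
$$U_k=\theta P^{k-1}/\gamma,\qquad V_k=(P^k)^TP^{k-1},\qquad V_k'=p(P^k)^T.$$
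In its notation, $z_i^{k,t}=x^k+P^kB_i^{k,t}$ and $\Lambda_i^k=V_kM_i^k$. Put $h_i^k=\frac1\tau\sum_{t<\tau}\hat\nabla f_i(z_i^{k,t})$. The corrections sum to zero, so, as in [1, Section III-C],
$$x^{k+1}=x^k-\gamma\Pi_k\bar h^k,\qquad c_i^{k+1}=\theta\,\Pi_k(\bar h^k-h_i^k).\tag{2}$$

### C. How Client Drift Becomes Ascent

The following informal picture motivates the proofs. Take CD with $m=2$ and $r=1$, and let row $j$ hold two numbers $(x_j,w_j)$. The function
$$\tfrac12(x_1-x_2)^2+\tfrac12(w_1^2+w_2^2)-\delta(x_1-x_2)(w_1^2-w_2^2)$$
is constant on the line $x_1=x_2$, $w=0$, and convex near it.

If row 1 is drawn, the clients drift in $w_1$. Whatever the sign of the drift, the last term pushes $x_1$ up and $x_2$ down. The projection discards the second push. If row 2 is drawn, $x_2$ is pushed up in the same way. Hence $x_1+x_2$ rises, and it can climb a gentle slope added to the loss.

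Below, a matrix version of this function produces the effect for every distribution in Assumption 1.

## IV. Analysis

**Assumption 2.** Each $f_i$ is convex and $L$-smooth. The function $f$ has a minimizer $x^\star$ with $\|x^0-x^\star\|\le D$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$.

**Assumption 3.** Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma^2$.

An *instance* consists of losses, gradient oracles and a starting point satisfying these two assumptions. Assumption 1 is in force throughout.

**Theorem 1 (heterogeneity).** *Let $r,s<m$ and $q=1-\max\{r,s\}/m$. Let $n$ be even, $d=2m$, $\sigma=0$ and $L,D,\zeta>0$.*

*(a) For each $K\ge1$ there is an instance on which every $s$-row dual method with $\eta_k\le2/L$ satisfies, for all $k\le K$,*
$$\mathbb Ef(x^k)-f^\star\gtrsim q^6\min\Big\{\sqrt{\frac{\theta L\zeta D^3}{K}},\ \zeta D,\ LD^2\Big\}.$$
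*The same bound holds for any average of $x^0,\dots,x^K$ with deterministic weights.*

*(b) For each constant $\eta\in(0,2/L]$ and $\tau\ge2$ there is an instance with $x^0=x^\star$ on which every $s$-row dual method with these parameters satisfies*
$$\liminf_{k\to\infty}\frac{\mathbb Ef(x^k)-f^\star}{k}\gtrsim q^{12}\,\frac{\zeta^2}{\theta L}\min\{\gamma L,1\}^3.$$

*Proof.* See Appendix C.

**Theorem 2 (no linear speedup).** *Let $r\le m/2$, $\tau\ge2$, $n\ge C_\star\theta$ and $L,D,\sigma>0$. There is $K_0$, depending on these parameters, with the following property. For each $K\ge K_0$ and each $\eta>0$, there are a width $d$ and an instance with identical clients on which FedSub and subspace FedAvg satisfy*
$$\mathcal E_K\gtrsim\sqrt{\frac{\theta L\sigma D^3}{\sqrt\tau\,K}}.$$

*Proof.* See Appendix D.

**Theorem 3 (upper bounds).** *Let $\xi=(\zeta^2+\theta\sigma^2/\tau)^{1/2}$. Suppose that $0<\xi\le LD$ and $K\ge C_\star\theta^2(LD/\xi)^3$. Put $\chi=1$ for subspace FedAvg and for FedSub-CD with $\sigma=0$. Put $\chi=\sqrt\theta$ for FedSub in all other cases. With $\gamma=\sqrt{\theta D/(\chi L\xi K)}$, every instance satisfies*
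$$\mathcal E_K\lesssim\sqrt{\frac{\theta\chi L\xi D^3}{K}}.$$

*Proof.* See Appendix E.

**Theorem 4 (spherical projections).** *Let $r\le m/2$, $n$ be even, $d=2m$, $\sigma=0$, $0<\zeta\le LD$ and $K\ge C_\star\theta^4LD/\zeta$. There is an instance on which FedSub-SS, with any constant $\eta\le2/L$ and $\tau\ge2$, satisfies*
$$\mathcal E_K\gtrsim\theta^{3/4}\sqrt{L\zeta D^3/K}.$$

*Proof.* See Appendix F.

These theorems have the following consequences.

**(i)** With exact gradients and $r\le m/2$, a small gap $\varepsilon$ takes $\Theta(\theta L\zeta D^3/\varepsilon^2)$ rounds of FedSub-CD and $\Theta(\theta^{3/2}L\zeta D^3/\varepsilon^2)$ rounds of FedSub-SS. The analysis in [1] treats the two alike, although its experiments favor CD. The exponent $\varepsilon^{-2}$ persists even for $r=m-1$.

**(ii)** For every $r\le m/2$, the worst-case total uplink per client is at least of order $md/\varepsilon^2$. FedAvg needs order $md/\varepsilon^{3/2}$. The saving per round is therefore outweighed at high accuracy.

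**(iii)** The $K^{-1/2}$ rate of [1, Theorem 1] carries over to the optimality gap, but its factor $1/\sqrt n$ does not. Even the ideal drift correction cannot restore that factor, because for identical clients it is $c_i^k=0$.

**Remark 1.** The bounded-gradient assumption of [1] does not help. The instance in Theorem 1(a) satisfies $\|\nabla f_i(x^k)\|^2\le2\zeta^2+L\zeta D$ for all $k\le K$ and every realization. Its clients also have equal Hessians. Theorem 1(b) shows that the bounded-iterate condition of [1, Remark 2] can fail for a coercive convex loss.

**Remark 2.** The results concern the optimality gap. They neither contradict the gradient-norm bound of [1] nor show that it is tight. They also concern plain server averaging, as in FedSub. Tiny local steps followed by a large server step approximate a minibatch method and fall outside (1). Duals with $m$ rows, or duals formed with knowledge of the next projection, fall outside Theorem 1.

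## V. Conclusions

On convex problems, a random projection turns client drift into sustained motion uphill. This fixes the rate of FedSub at $K^{-1/2}$ and removes its linear speedup. The exponent cannot be improved by tuning step sizes or by redesigning the linear recursion for the low-dimensional dual. In the stochastic case, two questions remain open: the exact power of $\theta$, and whether Theorem 2 holds with a width $d$ independent of $K$.

## Appendix

### A. The Coupling Function

For $X\in\mathbb R^{m\times m}$, let $a(X)=\operatorname{tr}X/m$ and $\mathcal TX=X-a(X)I$. Let $S$ be the symmetric part of $\mathcal TX$. For any matrix $Z$ with $m$ rows, define
$$\varphi=S(I+S^2)^{-1},\qquad G=(I+\mathrm iS)^{-1},\qquad R=(I+ZZ^T)^{-1},$$
$$N(Z)=I-R,\qquad \Xi(X,Z)=\operatorname{tr}(\varphi N(Z)).$$
Note that $0\preceq N\preceq I$. The trace
$$\operatorname{tr}N(Z)=\sum_j\frac{\mathrm{sv}_j(Z)^2}{1+\mathrm{sv}_j(Z)^2}$$
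is monotone in $ZZ^T$. If $Z=\Pi Z$ for an orthogonal projector $\Pi$, then $N=\Pi N\Pi$.

**Lemma 1.** *The map $N$ is 1-Lipschitz. The gradients*
$$\nabla_X\Xi=\mathcal T\operatorname{Re}(GNG),\qquad\nabla_Z\Xi=2R\varphi RZ$$
*have operator norms at most $2$ and $1/2$, respectively. The second derivative of $\Xi$ in a direction $(\dot X,\dot Z)$ is at most $5(\|\mathcal T\dot X\|^2+\|\dot Z\|^2)$ in absolute value.*

*Proof.* The matrices $G$, $R$ and $R^{1/2}Z$ have operator norm at most $1$. The matrices $\varphi$ and $RZ$ have operator norm at most $1/2$.

Since $\varphi=\operatorname{Re}(\mathrm iG)$, differentiation along the given direction yields
$$\dot\varphi=\operatorname{Re}(G\dot SG),\qquad\ddot\varphi=\operatorname{Re}(-2\mathrm i\,G\dot SG\dot SG).$$
Hence $\|\dot\varphi\|\le\|\mathcal T\dot X\|$ and $\|\ddot\varphi\|_*\le2\|\mathcal T\dot X\|^2$.

With $J=\dot ZZ^T+Z\dot Z^T$, we have
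$$\dot N=RJR,\qquad\ddot N=2R\dot Z\dot Z^TR-2RJRJR.$$
Thus $\|\dot N\|\le\|\dot Z\|$. Also $\|R^{1/2}JR\|\le\frac32\|\dot Z\|$, so $\|\ddot N\|_*\le\frac{13}2\|\dot Z\|^2$.

The gradient formulas and their bounds follow from the first derivatives. Finally,
$$|\ddot\Xi|\le2\|\mathcal T\dot X\|^2+2\|\mathcal T\dot X\|\|\dot Z\|+\tfrac{13}4\|\dot Z\|^2.\qquad\square$$

### B. The Effect of One Round

Fix $q\in(0,1-p]$ and an absolute constant $0<\kappa\le1/2100$, which may be decreased in Appendix D. Put $\delta=\kappa q^4$, $\mu=\delta^2/q^2$ and $H(a)=\sqrt{1+a^2}-1$. Define
$$\psi(X,Z)=\mu mH(a(X))+\tfrac12\|\mathcal TX\|^2-\delta\,\Xi(X,Z),\qquad
\Phi(X)=a(X)-\frac{\|\mathcal TX\|^2}{qm}.$$

**Lemma 2.** *Let $X_0$, $\eta\in(0,1]$ and $\tau\ge2$ be $\mathcal F_k$-measurable, and write $\Pi=\Pi_k$. Suppose that*
$$X_{t+1}=X_t-\eta\Pi\nabla_X\psi(X_t,Z_t),$$
*where the $Z_t$ are any random matrices with $\|(I-\Pi)Z_t\|\le\delta\sqrt r$. Put $\nu_t=\mathbb E_k\operatorname{tr}N(\Pi Z_t)/r$.*

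*(a) In all cases, $\mathbb E_k\Phi(X_\tau)\ge\Phi(X_0)-p\gamma/16$.*

*(b) If $\nu_t\ge q/12$ for $\tau/3\le t<\tau$, then $\mathbb E_k\Phi(X_\tau)\ge\Phi(X_0)+\mu p\min\{\gamma,1\}$.*

*Proof.* Let $Y_t=\mathcal TX_t$ and $B_t=X_t-X_0$. Write $\nabla_X\psi(X_t,Z_t)=Y_t+F_t$, where
$$F_t=\mu H'(a(X_t))I-\delta\nabla_X\Xi(X_t,Z_t).$$
Lemma 1 gives $\|\Pi F_t\|\le b:=3\delta\sqrt r$. Put $A=\|\Pi Y_0\|$ and $y=\|Y_0\|/\sqrt m$, so that $\mathbb E_kA^2=ry^2$.

On matrices with $B=\Pi B$, the operator $\mathcal GB=\Pi\mathcal TB=B-a(B)\Pi$ is self-adjoint, with eigenvalues $1-p$ and $1$. The iteration reads
$$B_{t+1}=(1-\eta\mathcal G)B_t-\eta\Pi(Y_0+F_t).\tag{3}$$
In particular, $\|B_t\|\le(A+b)/q$. Define the weights $\omega_t=\eta(1-\eta(1-p))^{\tau-1-t}$. Their sum $\omega$ satisfies
$$\tfrac12\min\{\gamma,1\}\le1-(1-\eta)^\tau\le\omega\le\min\{\gamma,1/q\}.$$

*Step 1: the traceless part.* Let $Y_t'$ be the sequence obtained by deleting all $F_t$ from (3). Then $Y_{t+1}'=Y_t'-\eta\mathcal T\Pi Y_t'$, so
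$$(1-\eta)^tA\le\|\Pi Y_t'\|\le A,\qquad\|Y_{t+1}'\|^2\le\|Y_t'\|^2-\eta(2-\eta)\|\Pi Y_t'\|^2.$$
Summing, and using $1-(1-\eta)^{2\tau}\ge(1-p)\omega$, gives $\|Y_\tau'\|^2\le\|Y_0\|^2-q\omega A^2$.

By linearity, $Y_\tau=Y_\tau'+\mathcal TB$ for some $B=\Pi B$ with $\|B\|\le\omega b$. Therefore, on every realization,
$$\begin{aligned}\|Y_\tau\|^2&\le\|Y_0\|^2-q\omega A^2+2\omega Ab+\omega^2b^2\\
&\le\|Y_0\|^2-\tfrac12q\omega A^2+27\omega\delta^2r/q.\end{aligned}\tag{4}$$

*Step 2: the trace.* Taking traces in (3) gives
$$\operatorname{tr}B_\tau=-\sum_{t<\tau}\omega_t\langle\Pi,Y_0+F_t\rangle.$$
The term in $Y_0$ has mean $p\operatorname{tr}Y_0=0$. For the other term,
$$-\langle\Pi,F_t\rangle\ge-\mu r+\delta\operatorname{Re}\operatorname{tr}\big((\Pi-pI)G_tN(Z_t)G_t\big).$$
Let $N'=N(\Pi Z_t)$. Since $\|\Pi-pI\|\le\sqrt r$, replacing $N(Z_t)$ by $N'$ costs at most $\delta^2r\le\mu r$.

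Because $N'=\Pi N'\Pi$ and $G_t-I=-\mathrm iG_tS_t$, we have
$$\operatorname{tr}((\Pi-pI)N')=(1-p)\operatorname{tr}N',\qquad\|G_tN'G_t-N'\|_*\le2\sqrt r\,\|S_t\Pi\|.$$
Moreover, $\|S_t\Pi\|\le\|S_0\Pi\|+\|B_t\|$, so $\mathbb E_k\|S_t\Pi\|\le\sqrt r(2y+3\delta)/q$. Altogether,
$$\mathbb E_ka(X_\tau)-a(X_0)\ge p\sum_{t<\tau}\omega_t\Big(\delta q\nu_t-2\mu-\frac{4\delta y+6\delta^2}{q}\Big).\tag{5}$$

*Step 3: the potential.* Combine (4), (5) and $4\delta y/q\le y^2/2+8\mu$ to get
$$\mathbb E_k\Phi(X_\tau)-\Phi(X_0)\ge p\sum_{t<\tau}\omega_t(\delta q\nu_t-43\mu).$$
Part (a) follows from $\nu_t\ge0$ and $43\mu\le1/16$.

For (b), the weights are nondecreasing, so the indices $t\ge\lfloor\tau/2\rfloor\ge\tau/3$ carry at least half of $\omega$. Since $\delta q^2/24\ge86\mu$, the right-hand side is at least $43\mu p\omega$. $\square$

**Rescaling.** We will build convex, 2-smooth losses $\tilde f_i$ of $[X,W]$. Their average vanishes at $0$ and is at least $\mu mH(a(X))$. For a scale $\rho>0$, set
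$$f_i(x)=\frac{L\rho^2}{2m}\,\tilde f_i(\sqrt m\,x/\rho).$$
These losses are $L$-smooth, with $x^\star=0$. The two scales correspond as follows.

- A step size $\eta$ for $f_i$ is a step size $\eta L/2$ for $\tilde f_i$.
- A gradient perturbation of norm $\beta\sqrt m$ for $\tilde f_i$ has norm $L\rho\beta/2$ for $f_i$.
- The normalized point $[a_0I,0]$ is at distance $\rho a_0$ from $x^\star$.

Since $H(a)\ge a-1$,
$$f(x)-f^\star\ge\tfrac12\mu L\rho^2\,(a(X)-1).\tag{6}$$

### C. Proof of Theorem 1

Let $W\in\mathbb R^{m\times m}$ and $\beta\ge4$. Give half of the clients each of the losses
$$\tilde f_\pm(X,W)=\psi(X,W)+\tfrac12\|W\|^2\pm\beta\operatorname{tr}W.\tag{7}$$
By Lemma 1, the function $\frac12\|\mathcal TX\|^2+\frac12\|W\|^2-\delta\Xi$ is convex and $\frac32$-smooth. Its value and gradient vanish at $0$, so it is nonnegative. Thus (7) meets the requirements of the rescaling. We first work in normalized units, where $\eta_k\le1$.

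*Symmetry.* The function $\psi$ is even in $W$, and the matrices in (1) act on the left. By induction, $x^k=[X^k,0]$, the duals have the form $[0,\pm M]$, and the local iterates have the form $[X_t,\pm W_t]$ with $W_t=\Pi W_t$. Lemma 2 therefore applies with $Z_t=W_t$.

*The drift cannot be cancelled.* Put $c=U_kM$ and $\phi_t=1-(1-\eta)^t$. Solving the recursion for $W_t$ and using Lemma 1 gives
$$W_t=-\phi_t\,\Pi(\beta I+c+E_t),\qquad\|E_t\|_{\rm op}\le\delta.\tag{8}$$
Let $Q$ be the orthogonal projector onto $\ker M\subseteq\mathbb R^m$. It is $\mathcal F_k$-measurable, has rank at least $qm$, and satisfies $cQ=0$ for every choice of $U_k$. Hence $\|W_tQ\|_{\rm op}^2\le2\phi_t^2\beta^2$, and
$$\mathbb E_k\|W_tQ\|^2\ge\phi_t^2\big(\tfrac12\beta^2p\operatorname{tr}Q-\delta^2r\big)\ge\tfrac14\phi_t^2\beta^2qr.$$
Since
$$\operatorname{tr}N(W_t)\ge\operatorname{tr}N(W_tQ)\ge\frac{\|W_tQ\|^2}{1+\|W_tQ\|_{\rm op}^2},$$
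we obtain $\nu_t\ge q/12$ whenever $\phi_t\beta\ge1$. For $t\ge\tau/3$,
$$\phi_t\ge1-e^{-\gamma/3}\ge\tfrac14\min\{\gamma,1\}.\tag{9}$$
So Lemma 2(b) applies to every round with $\gamma\ge4/\beta$. In any other round, Lemma 2(a) bounds the expected decrease of $\Phi$ by $p/\beta$. Starting from $[a_0I,0]$, we conclude that
$$\mathbb Ea(X^k)\ge\mathbb E\Phi(X^k)\ge a_0-kp/\beta.$$

*Part (a).* Choose
$$\rho=\min\Big\{\sqrt{\frac{\theta\zeta D}{LK}},\ \frac{\zeta}{2L},\ \frac D4\Big\},\qquad\beta=\frac{2\zeta}{L\rho},\qquad a_0=\frac D\rho.$$
Assumption 2 holds, $\beta\ge4$, $a_0\ge4$, and $Kp/\beta\le a_0/2$. By (6), the expected gap is at least $\mu L\rho D/8$ for all $k\le K$. As $\mu=\kappa^2q^6$, this is the claim. It extends to averages because $a$ is linear.

For Remark 1, inequality (4) gives $\|\mathcal TX^k\|^2\le kr$ on every realization. Therefore
$$\|\nabla f_i(x^k)\|^2\le\zeta^2+\tfrac14L^2\rho^2(kp+\mu^2)\le2\zeta^2+L\zeta D.$$

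*Part (b).* With $\gamma$ in the original units, let $g=\min\{\gamma L/2,1\}$. Take $\beta=4/g$, $\rho=\zeta g/(2L)$ and $a_0=0$. Lemma 2(b) applies in every round, so $\mathbb Ea(X^k)\ge\mu pgk$. By (6), the lower limit is at least $\mu^2\zeta^2g^3/(8\theta L)$. $\square$

### D. Proof of Theorem 2

Let
$$\gamma_0=\sqrt{\frac{\theta D\sqrt\tau}{L\sigma K}},\qquad\gamma_1=\frac1{256\,\theta^2L}.$$
For large $K$ we have $\gamma_0<\gamma_1$. The bound to be proved is $\mathcal E_K\gtrsim\theta D^2/(\gamma_0K)$.

**Small steps, $\gamma\le\gamma_0$.** Take $f_i=\frac\lambda2\|x\|^2$ with $\lambda=\min\{L,\theta/(2\gamma K)\}$, no noise, and $\|x^0\|=D$. The duals vanish, and each round multiplies $\mathbb Ex^k$ by a scalar that is at least $1-p\gamma\lambda$. Jensen's inequality gives $\mathcal E_K\ge\lambda D^2/8$, which suffices for large $K$.

**Large steps, $\gamma\ge\gamma_1$.** Take $f_i=\frac L2\|x\|^2$. Let the noise be a fixed matrix of norm $\sigma$ times a random sign. The noise of the last local step alone gives $\mathbb E\|x^k\|^2\ge\eta^2p\sigma^2/n$ for $k\ge1$. As $\eta\ge\gamma_1/\tau$, this bound does not decay with $K$, and it suffices for large $K$.

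**Intermediate steps.** We use sparse noise, together with a threshold that hides the noise once the server has averaged it. We work in normalized units, so $\gamma\le1/(512\theta^2)$, and take $q=1/2$.

*Step 1: the instance.* Let $W=[W_1,\dots,W_J]$ consist of $J=(n\tau K)^2$ blocks of size $m\times m$, and put $\ell=\sqrt{r/\tau}$. Fix a $C^2$ function $\vartheta:[0,\infty)\to[0,1]$ that is $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. All clients have the loss
$$\tilde f(X,W)=\psi(X,Z(W))+\tfrac12\|W\|^2,\qquad Z(W)_j=\vartheta(\|W_j\|/\ell)\,W_j.$$
The map $W_j\mapsto Z(W)_j$ has first derivative $O(1)$. Its second derivative is $O(1/\ell)$ and vanishes for $\|W_j\|\ge\ell/2$. These constants are absolute. By Lemma 1, block $j$ of $\nabla_Z\Xi$ has norm at most $\|W_j\|$.

The chain rule therefore bounds the second derivative of $\Xi(X,Z(W))$ by $O(\|\mathcal T\dot X\|^2+\|\dot W\|^2)$. For small $\kappa$, it follows as in Appendix C that $\tilde f$ meets the requirements of the rescaling, and also that
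$$\|\nabla_{W_j}\tilde f\|\le2\|W_j\|.\tag{10}$$
Call a block *inactive* if $\|W_j\|\le\ell/4$. In that case $Z(W)_j=0$ and $\nabla_{W_j}\tilde f=W_j$.

The noise adds $\pm\beta I$, with a random sign, to one uniformly random block, where $\beta=1/(\eta\sqrt\tau)$. The run starts at $0$.

*Step 2: symmetry.* With probability at least $1/2$, the $n\tau K$ sampled blocks are distinct. Condition on such a sequence of blocks and signs. This does not affect the projections.

The loss is invariant under signed permutations of the blocks, and these commute with each $\Pi_k$. Hence swapping two clients, together with their signed blocks, leaves the run unchanged. So all clients have the same iterates $X_t$, and the $X$-part of every correction is zero.

*Step 3: one block.* Suppose that a block is sampled in round $k$ by some client, its owner. Write $w_i$, $\bar w$ and $c_i$ for this block of the local iterate, the server iterate and the correction. All are zero before round $k$.

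In round $k$, the owner's block jumps to $\mp\Pi_k/\sqrt\tau$, which has norm $\ell$. By (10), it stays within $4\gamma\ell$ of that value. The other clients keep the value $0$. After the round, $\|\bar w\|\le2\ell/n$. By (2), $\gamma\|c_i\|$ is at most $2\theta\ell$ for the owner and at most $2\theta\ell/n$ for the others.

In each later round, (10) and (2) give
$$\max_t\|w_i^t\|\le2(\|\bar w\|+\gamma\|c_i\|),\qquad\|c_i^{\rm next}\|\le4\theta\max_{i',t}\|w_{i'}^t\|.\tag{11}$$
In round $k+1$, the norm of the block is thus at most $8\theta\ell$ for the owner and at most $8\theta\ell/n\le\ell/4$ for the others. The server's block moves by at most $32\gamma\theta\ell/n$. After this round,
$$\|\bar w\|\le3\ell/n\le\ell/16,\qquad\gamma\|c_i\|\le\ell/16\quad\text{for all }i.\tag{12}$$

The bounds (12) then persist. Indeed, by (11) they make the block inactive for every client, so $\bar w$ is simply multiplied by the contraction $(I-\eta\Pi)^\tau$. The second part of (11) restores the bound on $c_i$. All these estimates also hold when $c_i=0$.

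*Step 4: ascent.* For a given client, only its own blocks from the current and previous rounds can be active. The current ones lie in the range of $\Pi$. Each of the at most $\tau$ previous ones satisfies $\|(I-\Pi)w_i^t\|\le\|\bar w\|\le2\ell/n$. Hence
$$\|(I-\Pi)Z_t\|\le2\sqrt r/n\le\delta\sqrt r.$$
At step $t$, let $Z'$ collect the $t$ blocks sampled in the current round. On these, $\vartheta=1$. The matrix $Z'$ is within $4\gamma\sqrt r$ of a matrix $Z''$ with $Z''Z''^T=(t/\tau)\Pi$. For $t\ge\tau/3$, Lemma 1 gives
$$\operatorname{tr}N(\Pi Z_t)\ge\langle\Pi,N(Z')\rangle\ge r(\tfrac14-4\gamma)\ge r/12.$$
So Lemma 2(b) applies in every round.

Return to the original units with $\rho=\gamma\sigma/\sqrt\tau$, which gives the noise norm $\sigma$. Conditionally on the noise, $\mathbb Ea(X^k)\ge\mu p\gamma Lk/2$. The gap is nonnegative on the discarded event, and $p\gamma_0LK\to\infty$. For large $K$, (6) therefore yields
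$$\mathcal E_K\gtrsim\frac{pK\gamma^3L^2\sigma^2}{\tau}\ge\frac{pK\gamma_0^3L^2\sigma^2}{\tau}=\frac{\theta D^2}{\gamma_0K}.\qquad\square$$

### E. Proof of Theorem 3

The hypotheses imply $\gamma^2L^2\le p/48$. Put $u^k=x^k-x^\star$, $\Delta^2=\max_{k\le K}\mathbb E\|u^k\|^2$, and
$$A_k=\frac1n\sum_i\mathbb E\|\nabla f_i(x^k)\|^2+\frac{\theta\sigma^2}\tau,\qquad C_k=\frac1n\sum_i\mathbb E\|c_i^k\|^2,\qquad\mathcal A=\sum_{k<K}A_k.$$
Convexity and smoothness give $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L(f(x)-f^\star)$. Hence
$$\alpha:=\mathcal A/(\xi^2K)\le2+4L\mathcal E_K/\xi^2.\tag{13}$$

*Step 1: drift and duals.* This step follows the usual drift estimates [1], [3]. Let
$$v_i=\nabla f_i(x^k)+c_i^k,\qquad e_i^k=\frac1\tau\sum_{t<\tau}\nabla f_i(z_i^{k,t})-\nabla f_i(x^k).$$
By (1), the quantity $d_i=\max_t\mathbb E\|z_i^{k,t}-x^k\|^2$ satisfies
$$d_i\le3\gamma^2\big(p\,\mathbb E\|v_i\|^2+L^2d_i+\sigma^2/\tau\big).$$
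Since $\mathbb E\|e_i^k\|^2\le L^2d_i$, we get
$$\frac1n\sum_i\mathbb E\|e_i^k\|^2\le8p\gamma^2L^2(A_k+C_k).\tag{14}$$
Split $h_i^k$ into $\nabla f_i(x^k)$, $e_i^k$ and the averaged noise. This gives
$$\frac1n\sum_i\mathbb E\|\Pi_kh_i^k\|^2\le4pA_k+\tfrac12p^2C_k.$$
By (2), $C_{k+1}\le4\theta A_k+C_k/2$. For subspace FedAvg, $C_k=0$. In both cases,
$$\sum_{k<K}C_k\le8\theta\mathcal A,\qquad\sum_{k<K}\mathbb E\|x^{k+1}-x^k\|^2\le8p\gamma^2\mathcal A.\tag{15}$$

*Step 2: the bias.* We claim that
$$\sum_{k<K}|\mathbb E\langle\Pi_ku^k,\bar e^k\rangle|\lesssim p\gamma L\big(\chi\Delta\sqrt{K\mathcal A}+\gamma\mathcal A\big).\tag{16}$$
For subspace FedAvg, and for FedSub with $\chi=\sqrt\theta$, this follows from (14), (15), $\mathbb E\|\Pi_ku^k\|^2\le p\Delta^2$ and the Cauchy–Schwarz inequality.

It remains to treat FedSub-CD with $\sigma=0$, where we use the sparsity of the correction. Fix $k$ and $i$, and write $u,v,c,\Pi$ without these indices. Define
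$$\Gamma(w)=\frac1\tau\sum_{t<\tau}\nabla f_i(x^k-\eta tw)-\nabla f_i(x^k).$$
This map is $\gamma L$-Lipschitz and vanishes at $0$. By (1) and smoothness, $\|z_i^{k,t}-x^k\|\le2\gamma\|\Pi v\|$. Inserting this bound into (1) gives $\|e_i^k-\Gamma(\Pi v)\|\le2\gamma^2L^2\|\Pi v\|$. So replacing $e_i^k$ by $\Gamma(\Pi v)$ changes $\mathbb E_k\langle\Pi u,e_i^k\rangle$ by at most $p^{3/2}\gamma L\|u\|\|v\|$.

Let subscripts $j,l$ denote rows. Obtain $\Pi^{(j)}$ from $\Pi$ as follows: if row $j$ is not selected, exchange it for a uniformly chosen selected row. By symmetry, $\Pi^{(j)}$ has the law of $\Pi$ given that $j$ is selected. Therefore
$$\mathbb E_k\langle\Pi u,\Gamma(\Pi v)\rangle=p\sum_j\mathbb E_k\langle u_j,\Gamma(\Pi^{(j)}v)_j\rangle.$$
Also $\mathbb E_k\|\Pi^{(j)}v-\Pi v\|\le\|v_j\|+\frac1m\sum_l\|v_l\|$. Comparing each $\Gamma(\Pi^{(j)}v)$ with $\Gamma(\Pi v)$ bounds the absolute value of the last display by
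$$p\gamma L\Big(\sqrt p\,\|u\|\|v\|+\sum_j\|u_j\|\|v_j\|+\frac{\|u\|}{\sqrt m}\sum_l\|v_l\|\Big).$$
By (2), $c$ is supported on the $r$ rows of $\Pi_{k-1}$, and $c=0$ if $k=0$. Consequently,
$$|\mathbb E_k\langle\Pi u,e_i^k\rangle|\lesssim p\gamma L\Big(\|u\|\|\nabla f_i(x^k)\|+\big(\sqrt p\,\|u\|+\|\Pi_{k-1}u\|\big)\|c\|\Big).$$
Finally, $\Pi_{k-1}u^k=\Pi_{k-1}u^{k-1}+x^k-x^{k-1}$, and the first term has second moment at most $p\Delta^2$. Averaging over $i$, summing over $k$, and applying Cauchy–Schwarz with (15) proves (16) with $\chi=1$.

*Step 3: the distance recursion.* The noise is centered given $\mathcal F_k$ and $\Pi_k$. By convexity,
$$\mathbb E\|u^{k+1}\|^2\le\mathbb E\|u^k\|^2-2\gamma p\,\mathbb E[f(x^k)-f^\star]+2\gamma|\mathbb E\langle\Pi_ku^k,\bar e^k\rangle|+\mathbb E\|x^{k+1}-x^k\|^2.$$
The choice of $\gamma$ gives $p\gamma^2L\chi=D/(\xi K)$ and $p\gamma^2\le D^2/(\xi^2K)$. Sum the recursion up to each index at most $K$, and use (15) and (16), to obtain
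$$\max\{\Delta^2,\ \gamma pK\mathcal E_K\}\lesssim D^2+D\Delta\sqrt\alpha+D^2\alpha.$$
Both terms on the left are therefore $\lesssim D^2(1+\alpha)$.

Let $\mathcal R=D^2/(\gamma pK)=\sqrt{\theta\chi L\xi D^3/K}$. By (13),
$$\mathcal E_K\lesssim\mathcal R+(L\mathcal R/\xi^2)\,\mathcal E_K.$$
Since $L\mathcal R/\xi^2\le C_\star^{-1/2}$, the last term can be absorbed on the left. $\square$

### F. Proof of Theorem 4

For $\theta<100$, the claim follows from Theorem 1(a). Let $\theta\ge100$, and use (7) with $q=1/2$ and
$$\rho=\sqrt{\frac{\theta^{3/2}\zeta D}{LK}},\qquad\beta=\frac{2\zeta}{L\rho},\qquad a_0=\frac D\rho.$$
The hypothesis on $K$ ensures $\beta\ge68\theta$ and $a_0\ge4$. It suffices to show that $\mathbb Ea(X^k)\ge a_0/2$ for $k\le K$, because (6) then gives $\mathcal E_K\ge\mu L\rho D/8$. We work in normalized units.

If $\gamma\ge4/\beta$, Appendix C shows that $\mathbb E\Phi$ never decreases. If $\gamma<16/(\beta\sqrt\theta)$, Lemma 2(a) bounds its total decrease by $Kp/(\beta\sqrt\theta)=a_0/2$. So assume that
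$$16/(\beta\sqrt\theta)\le\gamma<4/\beta.$$

*The dual is large.* By (2) and symmetry, the correction $c$ in (8) evolves as
$$c^{k+1}=-\theta\Pi_k(\beta I+J_k),\qquad J_k=\frac1\tau\sum_{t<\tau}\big(W_t-\delta\nabla_Z\Xi(X_t,W_t)\big).$$
If $\|c^k\|_{\rm op}\le2\theta\beta$, then (8) gives $\|W_t\|_{\rm op}\le4\gamma\theta\beta\le16\theta$. Hence $\|J_k\|_{\rm op}\le17\theta\le\beta/4$, and $\|c^{k+1}\|_{\rm op}\le2\theta\beta$. By induction, these bounds hold in all rounds. For $k\ge1$, (8) and Weyl's inequality then give
$$\mathrm{sv}_j(W_t)\ge\phi_t\beta\big(\tfrac34\theta\,\mathrm{sv}_j(\Pi_k\Pi_{k-1})-\tfrac54\big).\tag{17}$$

*The next subspace sees it.* Let $\Upsilon=\theta\,\mathrm{sv}_j(\Pi_k\Pi_{k-1})^2$, with $j$ uniform on $\{1,\dots,r\}$. By rotation invariance, these squared singular values are distributed as the eigenvalues of the leading $r\times r$ block of $\Pi=\Pi_k$.

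The entry $\Pi_{11}$ has the $\mathrm{Beta}(r/2,(m-r)/2)$ law, and $\sum_l\Pi_{1l}^2=\Pi_{11}$. Therefore
$$\mathbb E\,\Pi_{11}^2=\frac{r(r+2)}{m(m+2)}\le3p^2,\qquad(r-1)\,\mathbb E\,\Pi_{12}^2\le p\,\frac{r-1}{m-1}\le p^2.$$
Thus $\mathbb E_k\Upsilon=1$ and $\mathbb E_k\Upsilon^2\le4$. By the Paley–Zygmund inequality, $\Upsilon\ge1/4$ with conditional probability at least $1/8$.

On that event, (17) and (9) give $\mathrm{sv}_j(W_t)\ge\phi_t\beta\sqrt\theta/4\ge1$ for $t\ge\tau/3$. Hence $\nu_t\ge1/16\ge q/12$, and Lemma 2(b) applies in every round $k\ge1$. Round $0$ decreases $\mathbb E\Phi$ by at most $p/\beta\le a_0/2$. $\square$
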